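# On the topology of maximal $p$-cyclically monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Minty's theorem, the graph of a maximal monotone operator on a Hilbert space is homeomorphic to that space. We find the corresponding statement for maximal $p$-cyclically monotone operators, $2\le p<\infty$. In a separable Hilbert space of dimension at least two, their graphs are, up to homeomorphism, exactly the unbounded closed subsets of the space. In particular, such a graph can be a discrete sequence. We also characterize the compact operators on $\mathbb R^d$ that are isolated pieces of a maximal operator on $\mathbb R^{d+1}$.

## 1. Introduction

Let $X$ be a real separable Hilbert space. An *operator* $T:X\rightrightarrows X$ is identified with its graph in $X\times X$, and has domain $\operatorname{dom}(T)$ and range $\operatorname{ran}(T)$. We write $I$ for the identity, $\operatorname{co}$ for the convex hull, and $N_Q$ for the normal cone operator of a closed convex set $Q$.

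Fix $p\in\mathbb N$ and put $n=p+1$. A *cycle* is a family of *vertices* $(x_i,x_i^*)_{i=0}^p$, with indices taken modulo $n$ and repetitions allowed. Its *sum* and its *energy* are
$$
S=\sum_{i=0}^p\langle x_{i+1}-x_i,x_i^*\rangle,\qquad E=\sum_{i=0}^p|x_{i+1}-x_i|^2 .
$$
When $x_i^*=f(x_i)$, we write $S_f(x)$ for the sum. An operator is *$p$-cyclically monotone* if all its cycles have $S\le0$, and *maximal $p$-cyclically monotone* if no larger operator has this property. The case $p=1$ is monotonicity. In [3, 4, 5] the same notion is indexed by $n$.

On $X\times X$ consider the quadratic form $q(x,x^*)=\langle x,x^*\rangle$. A segment $[t,t']$ is *null* if $q(t-t')=0$. We call $T$ *strong* if, for some $c>0$,
$$
q(t-t')\ge c|t-t'|^2\tag{1}
$$
for all $t,t'\in T$. Equivalently, $T$ is a single-valued, Lipschitz and strongly monotone map on its domain.

Minty [10] proved that a monotone operator is maximal exactly when $\operatorname{ran}(I+T)=X$. Its graph is then homeomorphic to $X$. The same holds for maximal cyclically monotone operators, which by Rockafellar's theorem [11] are subdifferentials.

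The intermediate orders behave differently. Bartz, Bauschke, Borwein, Reich and Wang [3] showed that a maximal 2-cyclically monotone operator need not be maximal monotone. Bauschke and Wang [4] exhibited one whose domain is the boundary of a square. Bueno and Cotrina [7] developed a procedure for producing such operators and gave four more, with $p\le3$ in dimensions two and three. One of their domains has an isolated point, and another contains two solid triangles. Extension theorems of Debrunner–Flor type hold under additional hypotheses; see [5] and its references.

These examples raise the question of what a maximal $p$-cyclically monotone operator can look like. We give the complete topological answer, for every $p\ge2$ and whenever $\dim X\ge2$ (Theorem 5.1):

> *The graphs of maximal $p$-cyclically monotone operators on $X$ are, up to homeomorphism, exactly the unbounded closed subsets of $X$.*

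Every such space is realized by a strong operator, so it is also the topological type of a domain. Two further results involve no change of coordinates. A compact $p$-cyclically monotone operator on $\mathbb R^d$ is an isolated piece of a maximal one on $\mathbb R^{d+1}$ if, and only if, it contains the null segments joining its points (Theorem 3.4). Moreover, for $d\ge2$, the complement of any bounded open subset of $\mathbb R^d$ is a domain (Theorem 4.4).

Section 2 collects some technical results. Section 3 describes an iterative construction, which handles sets with unbounded complement. Section 4 handles bounded complements by perturbing a rotation. Section 5 deduces the classification, and Section 6 gives examples.

## 2. Technical Results

From now on, $p\ge2$ and $\dim X\ge2$. The *$p$-polar* $T^{\mu_p}$ of [6] is the set of points $\zeta\in X\times X$ such that every cycle formed by $\zeta$ and $p$ points of $T$ has $S\le0$. It is closed, and its points satisfy $q(\zeta-t)\ge0$ for all $t\in T$. An operator is maximal $p$-cyclically monotone exactly when $T=T^{\mu_p}$ [3, 6].

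We will use two elementary estimates. Since
$$
S=-\tfrac12E+\sum_i\langle x_{i+1}-x_i,x_i^*-x_i\rangle\quad\text{and}\quad\Big(\sum_i|x_{i+1}-x_i|\Big)^2\le nE,
$$
we have
$$
\max_i|x_i^*-x_i|\le w\ \text{ and }\ \max_{i,j}|x_i-x_j|\ge2nw\quad\Longrightarrow\quad S\le0.\tag{2}
$$
For a Lipschitz map $W$, subtracting $W(x_0)$ from all its values gives
$$
|S_W(x)|\le n\operatorname{Lip}(W)\,E.\tag{3}
$$

The second item below rests on the same observation as [7, Lemma 2.4].

**Lemma 2.1.** *Let $T$ be maximal $p$-cyclically monotone.*

1. *The set $\operatorname{ran}(I+T)$ is closed, unbounded and homeomorphic to $T$.*
2. *$T$ contains every null segment with endpoints in $T$.*

*Proof.* By monotonicity, $(x,x^*)\mapsto x+x^*$ is bi-Lipschitz on the closed set $T$, so its image is closed. If $T$ were bounded, (2) would give $(z,z)\in T^{\mu_p}\setminus T$ for large $z$.

As a function of one vertex, the sum of a cycle is $-q$ plus an affine function. It is therefore affine along null segments, which proves item 2. ∎

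We will prove maximality by showing that each $\zeta\in T^{\mu_p}$ satisfies
$$
q(\zeta-u)\ge\inf_{t\in T}q(t-u)\qquad\text{for all }u\in X\times X.\tag{4}
$$
This is a form of the condition describing the representable closure studied by Martínez-Legaz and Svaiter [9]. We prove what we need directly.

**Lemma 2.2.** *Let $T$ be nonempty, closed and monotone, and let $\zeta$ satisfy (4).*

1. *If $T$ is strong, then $\zeta\in T$.*
2. *If $\dim X<\infty$ and $q(t)\ge c|t|^2-C$ on $T$ with $c>0$, then $\zeta$ is a convex combination of points $t_i\in T$ with $q(t_i-t_j)=0$ for all $i,j$.*

*Proof.* Write $q(t+v)=q(t)+b(t,v)+q(v)$, and note that $\max_{|v|=1}b(t,v)=|t|$. Taking $u\in T$ and $u=\zeta$ in (4) gives $\inf_{t\in T}q(t-\zeta)=0$.

1. Fix $t\in T$ and a unit vector $v$ with $b(\zeta-t,v)=|\zeta-t|$. Let $u=t+sv$, where $s=2c|\zeta-t|$. By (1), the right side of (4) is at least $s^2q(v)-s^2/(4c)$. The left side is $q(\zeta-t)-s|\zeta-t|+s^2q(v)$. Hence $q(\zeta-t)\ge c|\zeta-t|^2$ for all $t\in T$, and so $\zeta\in T$.

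2. The set $N=\{t\in T:q(t-\zeta)=0\}$ is nonempty and compact. Suppose that $\zeta\notin\operatorname{co}N$, and choose $v$ with $b(t-\zeta,v)<0$ on $N$. For $u=\zeta+sv$,
$$
q(t-u)-q(\zeta-u)=q(t-\zeta)-s\,b(t-\zeta,v).
$$
Outside any neighbourhood of $N$ in $T$, $q(t-\zeta)$ exceeds a positive multiple of $1+|t|$. So the displayed expression has positive infimum over $T$ for small $s>0$, contrary to (4).

Thus $\zeta=\sum\lambda_it_i$ is a convex combination of points of $N$, with all $\lambda_i>0$. Finally, $\sum_{i,j}\lambda_i\lambda_jq(t_i-t_j)=2\sum_i\lambda_iq(t_i-\zeta)=0$, and all terms on the left are nonnegative. ∎

A *cell* is a pair of bounded sets $O\subset O'$ which is the image, under a homeomorphism of $X$, of two distinct concentric open balls of an equivalent norm. The next lemma is a standard point-pushing argument.

**Lemma 2.3.** *Let $O_k\subset O_k'$, $k\ge1$, be cells, with the $O_k'$ pairwise disjoint and $\operatorname{dist}(0,O_k')\to\infty$. Let $Z$ be a sequence tending to infinity that avoids every $O_k'$. If $F\subset X$ is closed and both $F$ and $X\setminus F$ are unbounded, then there is a homeomorphism $h$ of $X$ with*
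$$
Z\subset h(F)\subset X\setminus\bigcup_kO_k .
$$

*Proof.* Let $(a_i)$ and $(b_i)$ be injective sequences tending to infinity. We claim that some homeomorphism sends each $a_i$ to $b_i$. Passing through a third sequence, we may assume that the two are disjoint. The open set
$$
\{x:|x|>\min(|a_i|,|b_i|)-1\}\setminus\{a_j,b_j:j\ne i\}
$$
is connected. Hence there is a homeomorphism $h_i$, with bounded support in this set, such that $h_i(a_i)=b_i$. To obtain it, compose along a path finitely many maps $x\mapsto x+\varphi(x)v$, where $\varphi$ is a bump function and $\operatorname{Lip}(\varphi)|v|<1$.

The supports are bounded and tend to infinity. So the indices can be divided into consecutive finite blocks such that supports from non-adjacent blocks are disjoint. Composing the maps of all the odd blocks gives a homeomorphism, and likewise for the even blocks. The composition of these two proves the claim.

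Use the claim to send a sequence in $F$ onto $Z$, and a sequence in $X\setminus F$ onto the centres of the cells. In the coordinates of each cell, a small ball about the centre now misses the image of $F$. Stretch this ball radially onto $O_k$, keeping the complement of $O_k'$ fixed. ∎

## 3. The iterative construction

Each step modifies the operator far from the origin. The modification preserves $p$-cyclical monotonicity and imposes on the $p$-polar, approximately, one of the inequalities (4).

### 3.1. Combs

Fix orthonormal vectors $e_1,e_2$. Write $x=x'+ye_2$ with $x'\perp e_2$, and call $y$ the *height* of $x$. Put
$$
m=p-1,\qquad\alpha_0=\frac52+\frac1{2m},\qquad R=8n+2 .
$$
Let $\eta>0$ be small. A *comb* is specified by a *width* $0<\delta\le\eta/2$, a *target* $u=(a,a^*)$ with $|u|\le\eta/2$, and a *level* $\lambda\in[-\eta,\eta]$. Its three *teeth* are
$$
\begin{aligned}
\Omega_0&=\{|x'|\le\eta,\ y\le\eta\},\\
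\Omega_1&=\{|x'-a'-e_1|\le\delta,\ y\le1+\delta\},\\
\Omega_{-1}&=\{|x'-(a^*)'+e_1|\le\delta,\ y\le1+\delta\}.
\end{aligned}
$$
Its *allowed set* is $M=\{|x|\ge R\}\cup\Omega_{-1}\cup\Omega_0\cup\Omega_1$. The points of $\Omega_{\pm1}$ with $y>-\eta$ are called *active*. They satisfy $1/2\le|x|\le2$.

Let $\bar y,\bar y^*$ be the heights of $a,a^*$, and let $\alpha$ be a number close to $\alpha_0$. Define continuous functions $\varphi_{\pm1}$, both equal to $y$ for $y\le-\eta$, as follows:

- $\varphi_1$ is affine on $[-\eta,\bar y]$, and $\varphi_1(y)=y+\alpha$ for $y\ge\bar y$;
- $\varphi_{-1}$ is affine on $[-\eta,\infty)$, and $\varphi_{-1}(1)=\bar y^*$.

The steep piece of $\varphi_1$ has slope in $[1/\eta,9/\eta]$. The flat piece of $\varphi_{-1}$ has slope in $[\eta/4,2\eta]$. On $\Omega_\sigma$, $\sigma=\pm1$, set
$$
f(x)=x'+\varphi_\sigma(y)e_2 ,
$$
so that $|f(x)-x|\le4$.

The *marked points* $g_1,\dots,g_p$ have heights $\bar y+(i-1)(1-\bar y)/m$. The first $m$ lie on the axis of $\Omega_1$, and $g_p$ lies on the axis of $\Omega_{-1}$. All are active.

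Since $g_1=a+e_1$ and $f(g_p)=a^*-e_1$, the cycle formed by any $\zeta=(z,z^*)$ and the points $(g_i,f(g_i))$, $i=1,\dots,p$, has sum
$$
\Lambda-q(\zeta-u)+\langle e_1,z^*-z\rangle,\tag{5}
$$
where $\Lambda$ does not depend on $\zeta$. The quantity $\Lambda$ is smooth in $(\alpha,u)$, and affine in $\alpha$ with slope $1-\bar y$. For $u=0$ it equals $\alpha+\frac{m-1}{2m}-3=\alpha-\alpha_0$. We choose the unique $\alpha$ for which $\Lambda=\lambda$. Then $\alpha=\alpha_0+O(\eta)$.

An operator $T$ is *admissible* for the comb if $\operatorname{dom}(T)\subset M$, if $\langle e_1,x^*-x\rangle=0$ on $T$, and if $x^*=x$ at all points of $T$ of norm greater than $\eta/2$. In that case, let $T'$ be obtained by replacing $(x,x)$ with $(x,f(x))$ for every active $x\in\operatorname{dom}(T)$. These new points are also called active.

**Lemma 3.1.** *There are $\eta,c,K>0$, depending only on $p$, such that the following hold for every comb and every admissible $T$.*

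1. *Inequality (1) holds for $t,t'\in T'$ whenever $t$ is active.*
2. *If a cycle of $T'$ has an active vertex and $S>0$, then it has $n$ distinct vertices and*
$$
S\le\lambda-\inf_{t\in T}q(t-u)+K\delta .
$$

*Proof.* **Step 1: reductions.** Consider a cycle with an active vertex. If it also has a vertex with $|x_i|\ge R$, then $S\le0$ by (2) with $w=4$. If it lies in one tooth, then $S\le0$ because $f$ is the gradient of a convex function there. In the same two situations, item 1 follows from $|f(x)-x|\le4$ and from the slope bounds, respectively.

It remains to consider cycles lying over $\{|x|<R\}$ that meet at least two teeth.

**Step 2: a limit model.** Each vertex of such a cycle is within $O(\eta)$ of a point $(\sigma e_1+ye_2,\ \sigma e_1+y^*e_2)$. Here $\sigma$ is the label of its tooth and $(y,y^*)\in\Gamma_\sigma$, where
$$
\begin{aligned}
\Gamma_0&=\{(y,y):-R\le y\le0\},\\
\Gamma_{-1}&=\Gamma_0\cup([0,1]\times\{0\}),\\
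\Gamma_1&=\Gamma_0\cup(\{0\}\times[0,\alpha_0])\cup\{(y,y+\alpha_0):0\le y\le1\}.
\end{aligned}
$$
We claim that every model cycle with non-constant $\sigma_i$ has $S\le0$. We also claim that, up to a cyclic shift, equality holds only for the *ideal cycle*, whose triples $(\sigma,y,y^*)$ are
$$
(0,0,0),\qquad\Big(1,\tfrac{i-1}m,\tfrac{i-1}m+\alpha_0\Big)\ \ (1\le i\le m),\qquad(-1,1,0).
$$

On each $\Gamma_\sigma$, the coordinates $y$ and $y^*$ have the same negative part $y^-$. Splitting them into positive and negative parts and discarding the nonpositive cross terms gives
$$
S\le-\frac12\sum_i(\sigma_{i+1}-\sigma_i)^2-\frac12\sum_i(y_{i+1}^--y_i^-)^2+\sum_{\sigma_i=1}(y_{i+1}^+-y_i^+)(y_i^*)^+ .\tag{6}
$$
Consider a maximal run of $l$ consecutive vertices with $\sigma=1$. Let $s_1,\dots,s_{l+1}\in[0,1]$ be the values of $y^+$ on the run and on the following vertex. The contribution of the run to the last sum is at most
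$$
\sum_{i=1}^l(s_{i+1}-s_i)(s_i+\alpha_0)\le\alpha_0(s_{l+1}-s_1)+\frac{s_{l+1}^2-s_1^2}2-\frac{(s_{l+1}-s_1)^2}{2l}.
$$
If the following vertex has $\sigma=0$, then $s_{l+1}=0$ and this is nonpositive. In general, the last expression is strictly increasing in $s_{l+1}$ and strictly decreasing in $s_1$. So the contribution is at most
$$
3+\frac1{2m}-\frac1{2l},\tag{7}
$$
with equality only if $s_i=(i-1)/l$ and $y^*=y+\alpha_0$ along the run.

To each run followed by $\sigma=-1$, assign the edges from its last vertex to the start of the next run, which may be the same run. These sets of edges are disjoint. There are two cases.

- If the assigned edges visit no vertex with $\sigma=0$, they contribute $-4$ to the first term of (6), while (7) is less than $4$.
- Otherwise they contribute at most $-3$. In this case $l\le n-2=m$, so (7) is at most $3$.

Hence $S\le0$. The first term of (6) is negative, so $S=0$ requires a run of the second kind with $l=m$ and equality in (7). It also requires $y_i^-$ to be constant, hence zero. This gives the ideal cycle and proves the claim.

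Fix $\kappa>0$ small in terms of $p$. By compactness of the model, there is $c_1>0$ such that, for all sufficiently small $\eta$, every remaining cycle of $T'$ with $S>-c_1$ is within $\kappa$ of the ideal cycle, up to a shift.

The cycle $(t,t',\dots,t')$ has sum $-q(t-t')$ and is not close to the ideal one. So $q(t-t')\ge c_1$ for the remaining pairs. These pairs lie in a fixed bounded set, and item 1 follows.

**Step 3: cycles near the ideal one.** Such a cycle has $n$ distinct vertices, and $(x_0,x_0^*)\in T$. Move $x_1,\dots,x_p$ to the axes of their teeth, truncate their heights at $1$, and keep their values equal to $f(x_i)$. This changes the sum by at most $K\delta$.

Let $y_i,y_i^*$ denote the heights of $x_i,x_i^*$. Moving one vertex along its axis from $(y_i,y_i^*)$ to $(\tilde y,\tilde y^*)$, over a piece of slope $k$, changes the sum by
$$
(\tilde y-y_i)\big[y_{i-1}^*-\tilde y^*+k(y_{i+1}-y_i)\big].
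$$
For $\kappa$ and $\eta$ small, none of the following successive moves decreases the sum.

- Move $x_p$ up to $g_p$. The bracket is positive, because $y_{p-1}^*>2$, $|\tilde y^*|\le\eta$ and $k\le2\eta$.
- Move $x_1$ to $g_1$. Here $y_0^*-\tilde y^*$ is close to $-\alpha_0$ and $y_2-y_1$ is close to $1/m$. If the move is upward, then $k\ge1/\eta$ and the bracket is positive. If it is downward, then $k=1$ and the bracket is negative.
- Move $x_2,\dots,x_{p-1}$ to $g_2,\dots,g_{p-1}$. As a function of these vertices, the sum is a constant minus $\frac12\sum_{i=1}^m(y_{i+1}-y_i)^2$, which is largest at equal spacing.

By (5) and admissibility, the final sum is $\lambda-q((x_0,x_0^*)-u)$. This proves item 2. ∎

### 3.2. The algorithm

Fix $\eta$ as in Lemma 3.1, a number $L_0\ge1$, and a countable dense set $\mathcal U\subset X\times X$. Let $(u_k,s_k)_{k\ge1}$ be a sequence in which every element of $\mathcal U\times\{-1,1\}$ occurs infinitely often. Define
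$$
r_k=|u_k|+4RL_{k-1},\qquad L_k=\frac{2r_k}\eta,\qquad\delta_k=\min\Big\{\frac\eta2,\frac1{kKL_k^2}\Big\}.
$$
The $k$-th comb is the dilation by $L_k$ of the comb with width $\delta_k$ and target $u_k/L_k$, built with $s_ke_1$ in place of $e_1$. Its level will be chosen later, and affects neither its allowed set nor its marked points.

Let $M_\infty$ be the intersection of the allowed sets of these combs, and let $Z$ be the set of all their marked points.

To locate the complement of $M_\infty$, consider an undilated comb. Choose a continuous function $\psi\ge-R$ on $e_2^\perp$ with these properties:

- $\psi=-R$ outside the cross-sections of the teeth;
- on each cross-section, $\psi$ does not exceed the top height of that tooth;
- $\psi=1+\delta$ on the two axes, and $\psi=\eta$ for $|x'|\le\eta/2$.

The sets where $\max\{|x'|,|y-\psi(x')-R|\}$ is less than $R$, respectively $R+\delta$, form a cell $O\subset O'$. We have $X\setminus M\subset O$. The set $O'$ lies in $\{\eta/2<|x|<4R\}$ and avoids the marked points.

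After dilation we obtain cells $O_k\subset O_k'$ which, together with $Z\cup\{0\}$, satisfy the hypotheses of Lemma 2.3, and
$$
M_\infty\supset X\setminus\bigcup_kO_k\supset Z\cup\{|x|\le L_0\}.\tag{8}
$$
Note also that all points of $Z$ have norm at least $4RL_0$.

A *starting operator* is a $p$-cyclically monotone operator $T_0$ such that:

- $Z\subset\operatorname{dom}(T_0)\subset M_\infty$, and $\langle e_1,x^*-x\rangle=0$ on $T_0$;
- $T_0$ has a point of norm at most $L_0$, and $x^*=x$ at all its points of norm greater than $L_0$.

Given $T_{k-1}$, let
$$
\lambda_k=\inf_{t\in T_{k-1}}q(t-u_k)-\frac1k .
$$
Give the $k$-th comb the level $\lambda_k/L_k^2$, and set $T_k=L_k\,(L_k^{-1}T_{k-1})'$.

This step is well defined. Indeed, the off-diagonal points of $T_{k-1}$ have norm at most $4RL_{k-1}$, so $L_k^{-1}T_{k-1}$ is admissible. On the diagonal, $q(t-u_k)\ge-|u_k|^2/2$. Since $T_{k-1}$ has a point of norm at most $L_0$, it follows that $|\lambda_k|\le r_k^2/2+1\le\eta L_k^2$.

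Each point is modified at most once. Let $T_\infty$ be the operator obtained after all the modifications. It has the same domain as $T_0$.

**Proposition 3.2.** *The following hold:*

1. *$T_\infty$ is $p$-cyclically monotone.*
2. *Inequality (1) holds for $t,t'\in T_\infty$ whenever one of them is active for some comb.*
3. *$q(t)\ge c'|t|^2-C$ on $T_\infty$, for some $c',C>0$.*
4. *Every $\zeta\in T_\infty^{\mu_p}$ satisfies (4) with $T=T_\infty$.*

*Proof.* Suppose that $T_{k-1}$ is $p$-cyclically monotone. A cycle of $T_k$ with $S>0$ must then have a vertex that is active for the $k$-th comb. Lemma 3.1 gives $S\le-1/k+K\delta_kL_k^2\le0$, a contradiction. Every finite subset of $T_\infty$ lies in some $T_k$, so item 1 follows.

For item 2, apply Lemma 3.1 at the last step that modifies $t$ or $t'$.

Item 3 is clear for diagonal points and for points of norm at most $L_0$. For active points it follows from item 2, with $t'$ fixed.

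Now let $\zeta=(z,z^*)\in T_\infty^{\mu_p}$. Testing with the marked points of the $k$-th comb and using (5), we obtain
$$
q(\zeta-u_k)\ge\lambda_k+s_kL_k\langle e_1,z^*-z\rangle .
$$
Given $u\in\mathcal U$, let $k\to\infty$ through indices for which $u_k=u$ and the last term is nonnegative. Since
$$
T_{k-1}\subset T_\infty\cup\{(x,x):|x|\ge L_k/2\},
$$
we have $\liminf\lambda_k\ge\inf_{t\in T_\infty}q(t-u)$ along these indices. Thus (4) holds on $\mathcal U$.

By item 3, when $u$ ranges over a bounded set, the infimum in (4) can be restricted to a bounded subset of $T_\infty$. It is therefore continuous in $u$, and (4) holds everywhere. ∎

**Theorem 3.3.** *Every closed set $D$ with $Z\cup\{0\}\subset D\subset M_\infty$ is the domain of a strong maximal $p$-cyclically monotone operator. If $D\ne M_\infty$, this operator is not maximal $(p-1)$-cyclically monotone.*

*Proof.* Start from $T_0=I|_D$. By Proposition 3.2, $T_\infty$ is $p$-cyclically monotone and strong. It is closed because $D$ is closed. By item 4 and Lemma 2.2, $T_\infty^{\mu_p}\subset T_\infty$, so it is maximal.

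Now apply the same combs, with the same levels, to $I|_{M_\infty}$. By Lemma 3.1, a cycle with at most $p$ distinct vertices never acquires a positive sum. This gives a $(p-1)$-cyclically monotone extension of $T_\infty$ with domain $M_\infty$. ∎

**Theorem 3.4.** *Let $d\ge1$, and let $H$ be a nonempty $p$-cyclically monotone operator on $\mathbb R^d\subset\mathbb R^{d+1}$ with compact graph. The following are equivalent:*

1. *$H$ is a relatively open subset of a maximal $p$-cyclically monotone operator on $\mathbb R^{d+1}$.*
2. *$H$ contains every null segment with endpoints in $H$.*
3. *The union of $H$ with some sequence tending to infinity is maximal $p$-cyclically monotone on $\mathbb R^{d+1}$.*

*Proof.* Item 3 clearly implies item 1. Item 1 implies item 2 by Lemma 2.1, since segments are connected and $H$ is closed.

Assume item 2. Take $e_1\perp\mathbb R^d$, and take $L_0$ larger than the norms of all points of $H$. Set $T_0=H\cup I|_Z$. A cycle meeting both parts has $S\le0$ by (2) with $w=2L_0$. So $T_0$ is a starting operator, and $T_\infty$ is the union of $H$ with a sequence of active points tending to infinity.

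By Proposition 3.2 and Lemma 2.2, each $\zeta\in T_\infty^{\mu_p}$ is a convex combination of distinct points $t_i\in T_\infty$ with $q(t_i-t_j)=0$. If there is only one such point, then $\zeta\in T_\infty$. Otherwise none of them is active, so all lie in $H$. The form $q$ vanishes on the span of their differences, so repeated use of item 2 gives $\zeta\in H$. ∎

## 4. Domains with bounded complement

The previous construction needs infinitely many holes tending to infinity. We now work with finitely many cycles through one point, whose first edges surround that point. This is the configuration behind the Farkas criterion of [7, Corollary 2.9].

Write $\mathbb R^d=\mathbb C\times\mathbb R^{d-2}$, with $d\ge2$. Let $\omega=e^{2\pi i/n}$ and $A(w,\xi)=(e^{i\pi/n}w,\xi)$. The first component of $A$ is Asplund's extremal rotation [2]. For $x_k=(w_k,\xi_k)$ with $w_k=\sum_j\hat w_j\omega^{jk}$,
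$$
S_A(x)=n\sum_{j=0}^p\Big(\cos\frac{(2j-1)\pi}n-\cos\frac\pi n\Big)|\hat w_j|^2-\frac12\sum_k|\xi_{k+1}-\xi_k|^2 .
$$
Thus $S_A$ is a negative semidefinite quadratic form. Its kernel is the space $\mathcal R$ of regular polygons $x_k=(c+\omega^k\rho,\xi)$, with $c,\rho\in\mathbb C$.

### 4.1. A polynomial perturbation

Define
$$
B(w)=(p+1)w^p\bar w^{p-1}-(p-1)w^{p+1}\bar w^{p-2}+2(-1)^p\bar w^{2p-1},\qquad G(w,\xi)=\Big(\frac{B(w)}{1-\bar\omega},0\Big).
$$
On $\mathcal R$ we have $S_G=-\Phi$, where
$$
\Phi=\operatorname{Re}\sum_{k=0}^p\overline{\omega^k\rho}\,B(c+\omega^k\rho).
$$

**Lemma 4.1.** *The function $\Phi/|\rho|^2$ extends continuously to $\rho=0$ and is nonnegative. It vanishes exactly when $c$ is real and $\rho=-\omega^jc$ for some $j$.*

*Proof.* Let $N_t=\frac1p\binom pt\binom p{t+1}$ for $0\le t\le p-1$. These are the Narayana numbers. They satisfy $N_t=N_{p-1-t}$, and their sum $N$ satisfies $nN=2\binom{2p-1}p$.

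Expand $B(c+\omega^k\rho)$. A term containing $(\omega^k\rho)^r(\overline{\omega^k\rho})^t$ survives the summation over $k$ only if $r-t\equiv1\pmod n$. For the first two monomials of $B$ this forces $r=t+1$. For the third it forces $t=p$. We have
$$
\binom p{t+1}\binom{p-1}t=(p-t)N_t,\qquad(p-1)\binom{p+1}{t+1}\binom{p-2}t=n(p-1-t)N_t .
$$
Using also $\operatorname{Re}c^2=|c|^2-2(\operatorname{Im}c)^2$, we obtain
$$
\begin{aligned}
\frac\Phi{n^2}={}&\sum_{t=0}^{p-1}N_t|c|^{2(p-1-t)}|\rho|^{2t+2}-N\operatorname{Re}\big[c^{p-1}(-\rho)^{p+1}\big]\\
&+2(\operatorname{Im}c)^2\sum_{t=0}^{p-2}(p-1-t)N_t|c|^{2(p-2-t)}|\rho|^{2t+2}.
\end{aligned}
$$
This shows that $\Phi/|\rho|^2$ is continuous, and that on $\{\rho=0\}$ it vanishes only at $c=0$.

Let $\rho\ne0$. Pair the indices $t$ and $p-1-t$ and apply the inequality of arithmetic and geometric means. The first sum is then at least $N|c|^{p-1}|\rho|^{p+1}$, with equality exactly when $|c|=|\rho|$. So $\Phi\ge0$, with equality exactly when $|c|=|\rho|$, $c$ is real, and $(-\rho/c)^n=1$. ∎

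Fix $c_0=-1$ and $0<c_1<\dots<c_d\le1$. For $0\le j\le d$, consider the polygon $P^j$ with vertices
$$
P_k^j=\big(c_j(1-\omega^k),0\big).
$$
Each has $P_0^j=0$. The numbers $1-\omega^k$, $1\le k\le p$, lie on distinct real lines through the origin. So the other vertices are all distinct. Moreover, up to a shift, $P^j$ is the only zero of $\Phi/|\rho|^2$ in $\mathcal R$ that passes through a given $P_k^j$ with $k\ge1$.

Let $\chi$ be a smooth function with compact support, equal to $1$ on $\{|x|\le4\}$. Let $\Pi$ be the projection onto $\{|x|\le3\}$. For $\varepsilon>0$, set
$$
f_0=A+\varepsilon\chi G+K_0\varepsilon^2I+(I-\Pi).
$$

**Lemma 4.2.** *There is $K_0>0$ such that $f_0$ is strong and $p$-cyclically monotone for all small $\varepsilon$. Moreover, for every $r>0$ there are $r'\in(0,r)$ and $\gamma>0$, independent of $\varepsilon$, with the following property. If a cycle $x$ has a vertex within $r'$ of some $P_k^j$ with $k\ge1$, then either*

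1. *$S_{f_0}(x)\le-\gamma\varepsilon E$; or*
2. *after a shift, $|x_i-P_i^j|<r$ for all $i$.*

*Proof.* For small $\varepsilon$, the map $f_0$ is Lipschitz and strongly monotone with modulus at least $1/4$. Below, $\kappa$ and $C$ denote positive constants independent of $\varepsilon$.

Suppose first that some vertex has norm greater than $4$. The map $I-\Pi$ is the gradient of the convex function $\phi(x)=\frac12(|x|-3)_+^2$. Hence
$$
S_{I-\Pi}(x)=-\sum_i\big[\phi(x_{i+1})-\phi(x_i)-\langle\nabla\phi(x_i),x_{i+1}-x_i\rangle\big].
$$
If an edge has an endpoint of norm greater than $7/2$, a fixed proportion of it lies in $\{|x|\ge13/4\}$. The Hessian of $\phi$ is uniformly positive there, so the corresponding bracket is at least $\kappa|x_{i+1}-x_i|^2$. If there are other edges, they have length at most $7$, and the edges of the first kind then have total length at least $1/2$.

Thus $S_{I-\Pi}\le-\kappa E$, with a smaller $\kappa$. By (3), $S_{f_0}\le-\kappa E/2$ for small $\varepsilon$.

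Now suppose that all vertices have norm at most $4$. Write $x=x^\flat+x^\perp$ with $x^\flat\in\mathcal R$ and $x^\perp\perp\mathcal R$. By Fourier orthogonality, $E(x)=E(x^\flat)+E(x^\perp)$. Since $G$ is Lipschitz on bounded sets,
$$
S_A(x)\le-2\kappa|x^\perp|^2,\qquad|S_G(x)-S_G(x^\flat)|\le C|x^\perp|E^{1/2}.
$$
As $S_I=-E/2$, Young's inequality shows that, for $K_0$ large and $\varepsilon$ small,
$$
S_{f_0}(x)\le-\varepsilon\big(\Phi(x^\flat)+|x^\perp|^2\big)\le0 .
$$

If the last assertion failed for some $r$, there would be a bounded sequence of cycles that violate alternative 2, have a vertex tending to $P_k^j$, and satisfy $(\Phi(x^\flat)+|x^\perp|^2)/E\to0$. Then $E$ is comparable to $|\rho|^2$. Any limit point is therefore a zero of $\Phi/|\rho|^2$ in $\mathcal R$ passing through $P_k^j$. It must be a shift of $P^j$, a contradiction. ∎

### 4.2. Adjusting the cycles

The function $S_G$ attains its maximum over $\mathcal R$ at $P^j$, so $\nabla S_G(P^j)\perp\mathcal R$. Hence there is a planar cycle $\nu^j$ with $\nabla S_A(\nu^j)=-\nabla S_G(P^j)$. Subtracting a regular polygon, we may assume that $\nu_0^j=\nu_1^j=0$. Then
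$$
S_{f_0}=O(\varepsilon^2)\ \text{ and }\ \nabla S_{f_0}=O(\varepsilon^2)\quad\text{within distance }O(\varepsilon^2)\text{ of }P^j+\varepsilon\nu^j.\tag{9}
$$
The partial gradient with respect to $x_0$ is
$$
\nabla_{x_0}S_{f_0}(x)=f_0(x_p)-f_0(x_0)+Df_0(x_0)^\top(x_1-x_0).\tag{10}
$$

Let $e=(1-\omega,0)$ and $b_0=0$. Let $b_1,\dots,b_d$ be the vertices of a simplex in $e^\perp$ with barycentre $0$. Define cycles $g^j$ by
$$
g_0^j=0,\quad g_1^j=c_j(e+\varepsilon^2b_j),\quad g_k^j=P_k^j+\varepsilon\nu_k^j\ \ (1<k<p),\quad g_p^j=f_0^{-1}\big(-Df_0(0)^\top g_1^j\big).
$$
The map $f_0^{-1}$ is defined everywhere and is $4$-Lipschitz. So (9) and (10) give $g^j=P^j+\varepsilon\nu^j+O(\varepsilon^2)$. By construction,
$$
\nabla_{x_0}S_{f_0}(g^j)=0,\qquad0\in\operatorname{int}\operatorname{co}\{g_1^0,\dots,g_1^d\}.\tag{11}
$$

Put $v_k^j=(P_{k+1}^j-P_k^j)/|P_{k+1}^j-P_k^j|^2$. Fix $r\in(0,1)$ so small that the closed balls of radius $r$ about $0$ and the points $P_k^j$, $k\ge1$, are disjoint, and that
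$$
\tfrac12\le\langle x_{k+1}-x_k,v_k^j\rangle\le2\quad\text{whenever }\max_i|x_i-P_i^j|<r.\tag{12}
$$
Let $r'$ and $\gamma$ be given by Lemma 4.2.

Now let $D$ be any closed set containing $0$. All estimates in this subsection are uniform in $D$. Let $U_j$ be the closed ball of radius $\varepsilon^4$ about $g_1^j$, and let $\pi_j$ be the projection onto it. For $a\in U_j$ and $|z|\le r$, define
$$
s_j(z,a)=S_{f_0}(z,a,g_2^j,\dots,g_p^j),\qquad\mu_j(a)=\max_{z\in D,\,|z|\le r}s_j(z,a),\qquad\tau_j(a)=\frac{-\mu_j(a)}{\langle g_2^j-a,v_1^j\rangle}.
$$
The Hessian of $s_j(\cdot,a)$ is $-(A+A^\top)+O(\varepsilon)$, so this function is uniformly strongly concave. By (11), its gradient at $0$ is $O(\varepsilon^4)$. Since $0\in D$, the maximizers defining $\mu_j(a)$ have norm $O(\varepsilon^4)$.

By Lemma 4.2, $\tau_j\ge0$. By (9), both its size and its Lipschitz constant are $O(\varepsilon^2)$.

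For $\beta\in(0,1]$, let $f=f_0+W$, where
$$
W(x)=\sum_{j=0}^d\Big[\big(\tau_j(\pi_jx)-\beta\varepsilon\operatorname{dist}(x,U_j)\big)_+v_1^j-\beta\varepsilon\sum_{k=2}^p\Big(\min\big\{|x-g_k^j|,\tfrac{r'}2-|x-g_k^j|\big\}\Big)_+v_k^j\Big].
$$
We have $\operatorname{Lip}(W)\le C(\beta\varepsilon+\varepsilon^2)$, with $C$ independent of $\beta$. Fix $\beta$ so that $n\operatorname{Lip}(W)\le\gamma\varepsilon$ for all small $\varepsilon$. For $\varepsilon$ small, $f$ is strong, and the term of $W$ containing $v_k^j$ is supported within $r'$ of $P_k^j$.

**Lemma 4.3.** *For all sufficiently small $\varepsilon$, independently of $D$, the operator $f|_D$ is $p$-cyclically monotone.*

*Proof.* Suppose that a cycle $x$ in $D$ has $S_f(x)>0$. It must meet the support of $W$. By (3) and Lemma 4.2, after a shift it lies within $r$ of some $P^j$. We drop the index $j$.

We have $W(x_0)=0$. By (12), the terms of $W$ with $k\ge2$ contribute nonpositively to the sum. So the term with $k=1$ is nonzero at $x_1$. This gives $|x_1-P_1|=O(\varepsilon)$. Moreover, $S_{f_0}(x)\ge-C\varepsilon^2$, and $E$ is bounded below.

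Lemma 4.2, applied with arbitrarily small radii, now shows that $h=x-g$ tends to zero as $\varepsilon\to0$, uniformly over all such cycles. In particular we may assume that $|h|<r'/4$. Put
$$
\Psi(x)=S_{f_0}(x)+\tau(\pi x_1)\langle x_2-x_1,v_1\rangle,\qquad\Delta=\operatorname{dist}(x_1,U)+\sum_{k=2}^p|h_k| .
$$
Then (12) gives
$$
0<S_f(x)\le\Psi(x)-\tfrac12\beta\varepsilon\Delta,\tag{13}
$$
and the definition of $\tau$ gives
$$
\Psi(z,a,g_2,\dots,g_p)\le0\qquad(z\in D,\ |z|\le r,\ a\in U).\tag{14}
$$

We first show that $x$ is very close to $g$. Let $h'=(h_1,\dots,h_p)$. The second term of $\Psi$ is $O(\varepsilon^2)$-Lipschitz and does not depend on $x_0$. Also $\Psi(g)\le0$ by (14). Taylor's formula, with (9) and (11), therefore yields
$$
\Psi(x)\le C\varepsilon^2|h'|+S_A(h)+C\varepsilon|h|^2 .
$$
An element of $\mathcal R$ is determined by two consecutive vertices. Hence $|h_0|^2\le C(|h'|^2-S_A(h))$. For small $\varepsilon$ we obtain
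$$
\Psi(x)\le-\varepsilon|h_0|^2+C\varepsilon^2|h'|+C\varepsilon|h'|^2\le-\varepsilon|h_0|^2+\tfrac14\beta\varepsilon|h'| .
$$
Since $|h'|\le\Delta+\varepsilon^4$, inequality (13) implies $\Delta\le\varepsilon^4$ and $|h_0|\le\varepsilon^2$.

By (9), $\Psi$ is $O(\varepsilon^2)$-Lipschitz within this distance of $g$. So, by (14),
$$
\Psi(x)\le\Psi(x_0,\pi x_1,g_2,\dots,g_p)+C\varepsilon^2\Delta\le C\varepsilon^2\Delta .
$$
For small $\varepsilon$ this contradicts (13). ∎

### 4.3. Proof of maximality

**Theorem 4.4.** *Let $d\ge2$ and let $V\subset\mathbb R^d$ be bounded and open. There is a strong maximal $p$-cyclically monotone operator $T$ with domain $\mathbb R^d\setminus V$. Moreover, $T+N_Q$ is maximal $p$-cyclically monotone for every closed convex set $Q$ containing a sufficiently large ball about the origin.*

*Proof.* Fix $\varepsilon$ as in Lemma 4.3. For $|z|\le r$, set
$$
a_j(z)=z+\big(Df_0(z)^\top\big)^{-1}\big(f_0(z)-f_0(g_p^j)\big).
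$$
Then $a_j(0)=g_1^j$. By continuity and (11), there is $\varrho\in(0,r)$ such that
$$
a_j(z)\in U_j\quad\text{and}\quad z\in\operatorname{int}\operatorname{co}\{a_0(z),\dots,a_d(z)\}\qquad\text{for }|z|\le\varrho .\tag{15}
$$
By (10) and strong concavity, $z$ is the unique maximizer of $s_j(\cdot,a_j(z))$ on the ball of radius $r$. None of these choices depends on $D$.

Translations and dilations preserve the conclusion, so we may assume that $V\subset\{0<|z|<\varrho/2\}$. Let $D=\mathbb R^d\setminus V$ and $T=f|_D$. Let $Q$ be closed and convex and contain $\{|x|\le3\}$; this includes $Q=\mathbb R^d$. By Lemma 4.3, $T+N_Q$ is $p$-cyclically monotone. Take $(z,z^*)$ in its $p$-polar.

- **Suppose that $|z|\le\varrho$.** Test with the vertices $a_j(z),g_2^j,\dots,g_p^j$ and their values under $f$. This gives
$$
\langle a_j(z)-z,z^*-f(z)\rangle\le\mu_j(a_j(z))-s_j(z,a_j(z))\le0\qquad(0\le j\le d).
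$$
By (15), $z^*=f(z)$, so equality holds throughout. Uniqueness of the maximizer then gives $z\in D$.

- **Suppose that $z\in Q$ and $|z|>\varrho$.** For $y\in Q$ and small $s>0$, the point $z+s(y-z)$ lies in $Q\cap D$. Monotonicity with respect to this point gives $\langle y-z,z^*-f(z)\rangle\le0$ as $s\to0$. Hence $z^*\in f(z)+N_Q(z)$.

- **Suppose that $z\notin Q$.** Let $y$ be the projection of $z$ onto $Q$. The points $(y,f(y)+s(z-y))$, $s\ge0$, belong to $T+N_Q$. For large $s$ they are not monotonically related to $(z,z^*)$, so this case does not occur.

Therefore $T+N_Q$ equals its $p$-polar. ∎

## 5. The classification

**Theorem 5.1.** *Let $2\le p<\infty$, and let $X$ be a real separable Hilbert space with $\dim X\ge2$. For a topological space $Y$, the following are equivalent:*

1. *$Y$ is homeomorphic to the graph of a maximal $p$-cyclically monotone operator on $X$.*
2. *$Y$ is homeomorphic to the domain of a strong maximal $p$-cyclically monotone operator on $X$.*
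3. *$Y$ is homeomorphic to an unbounded closed subset of $X$.*

*If $\dim X=\infty$, these conditions say that $Y$ is Polish and not compact.*

*If $X=\mathbb R^d$ and $F\subset\mathbb R^d$ is closed and unbounded, the operator can be chosen so that each of $\operatorname{dom}(T)$, $\operatorname{ran}(T)$ and $\operatorname{ran}(I+T)$ is the image of $F$ under a homeomorphism of $\mathbb R^d$.*

*Proof.* Item 2 clearly implies item 1, and item 1 implies item 3 by Lemma 2.1.

Let $F\subset X$ be closed and unbounded. If $X\setminus F$ is unbounded, Lemma 2.3 and (8) give a homeomorphism $h$ of $X$ with $Z\cup\{0\}\subset h(F)\subset M_\infty$. By Theorem 3.3, $h(F)$ is the domain of a strong maximal operator. If $X=\mathbb R^d$ and $X\setminus F$ is bounded, then $F$ itself is such a domain, by Theorem 4.4. This proves the equivalence in finite dimension.

Let $\dim X=\infty$. Item 3 implies that $Y$ is Polish and not compact. Conversely, every Polish space embeds as a closed subset of $\mathbb R^{\mathbb N}$ [8, Theorem 4.17], and $\mathbb R^{\mathbb N}$ is homeomorphic to $\ell^2$ [1]. So there is a closed embedding $j:Y\to\ell^2$. A non-compact metrizable space also carries an unbounded continuous real function $\theta$.

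The map $(j,\theta,0)$ embeds $Y$ in $\ell^2\times\mathbb R^2\cong X$ as an unbounded closed set with unbounded complement. The first case above then gives item 2.

For the last assertion, note that (1) says that $T-\frac1{2c}I$ has Lipschitz constant at most $\sqrt{1/(4c^2)-1}<1/(2c)$. By Kirszbraun's theorem, it extends to the whole space with the same constant. By the contraction principle, the resulting extensions of $T$ and $I+T$ are homeomorphisms of $\mathbb R^d$. ∎

**Remark 5.2.** The restrictions on $p$ and $\dim X$ are necessary. If $p=1$, if all orders are imposed at once, or if $\dim X=1$, then maximal operators are maximal monotone and their graphs are homeomorphic to $X$. The theorem classifies topological types; it does not decide, for an arbitrary given subset of $X$, whether that very set is a domain.

## 6. Examples

In all these examples, $p\ge2$ and $d\ge2$ are arbitrary.

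### 6.1. A maximal operator with discrete graph

Take $D=Z\cup\{0\}$ in Theorem 3.3. The resulting maximal $p$-cyclically monotone operator has only finitely many points in each bounded set. It is not maximal $(p-1)$-cyclically monotone. For $p=2$ and $p=3$, operators separating these two notions were given in [3, 4] and [7], respectively.

### 6.2. Prescribed compact pieces of a domain

Let $F\subset\mathbb R^d$ be nonempty and compact. Translate it so that $0\in F$, and choose $L_0$ so that $F\subset\{|x|\le L_0\}$. By (8) and Theorem 3.3, $F\cup Z$ is the domain of a strong maximal $p$-cyclically monotone operator. In particular, the Hausdorff dimension of the graph can be any number in $[0,d]$.

Compact domains can be equally irregular. Apply Theorem 4.4 with $V=V_0\setminus F$, where $V_0$ is an open ball containing $F$, and with $Q$ a large concentric closed ball. The domain of $T+N_Q$ is then the disjoint union of $F$ and a spherical shell.
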